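# The best index policy for restless bandits with average reward cannot be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that a nearly best index policy for a restless bandit with average reward and many identical arms cannot be learned. This holds for a fixed number of states, a fixed accuracy, and indexable arms whose transition probabilities are bounded away from zero. No learner is consistent, whatever its computing power, and no algorithm succeeds even when given the exact model. On the same arms, unrestricted policies can be learned efficiently with a sample size independent of the number of arms.

## I. Introduction

A restless bandit consists of $N$ controlled Markov chains, or arms, of which a prescribed number must be active at each time. Optimal control is PSPACE-hard [1], so one usually settles for an *index policy*, which ranks the states of an arm and activates the arms in the best ranked states. The standard ranking is Whittle's [2]. It is asymptotically optimal as $N\to\infty$ under a global attractor condition [3], [4], as are certain other rankings [5]. Without that condition it can be suboptimal [3], [4], and the known remedies leave the class of index policies [6], [7], [8].

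When the model is unknown, the ranking has to be learned. The Whittle indices of an indexable unichain arm can be learned consistently [9], and neural methods for this task exist [10]. Other methods train an index policy directly for the reward it earns [11]. For unrestricted policies, finite-sample guarantees are available [12]. This raises a basic question which, to our knowledge, has not been answered: can one learn an index policy that is nearly as good as the best one? There are only $d!$ candidates for arms with $d$ states, however large $N$ is, so one might expect this to be the easier problem.

In this work, we answer the question in the negative. For a fixed $d$ and a fixed accuracy $\varepsilon$, no learner is consistent in the many-arm limit, and none can stop with a reliable answer. For a given $N$, at least $N^{\Omega(1)}$ samples are needed. With the model known exactly, the selection problem is uncomputable. We also find that the reward per arm of the Whittle policy need not converge as $N\to\infty$.

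The main novelty is that the result concerns all index policies at once and is statistical as well as computational. The negative examples in [3], [4], [6] compare particular index policies with the unrestricted optimum. They leave open whether the best ranking can be found. Our result separates proper from improper learning, in the sense of [13], without any complexity assumption. The constants $d$ and $1/\varepsilon$ are very large. The theorem therefore rules out general guarantees, but says nothing about particular small models.

Several ingredients are classical. Saturated linear networks can simulate machines [14], [15]. Comparing exponential rates of entry and exit is the method of [16]. Topological obstructions to consistent testing appear in [17]. We also use Sidon sets and majority voting. What has to be added is a way to run a whole network through the single threshold of an index policy, and a proof that the finite system runs it in its stationary regime.

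Section II sets up the problem and Section III constructs the arms. Section IV gives the two instances that we need. Section V contains the proofs and the main theorem.

We write $x^+=\max(x,0)$ and $\sigma(x)=\min(x^+,1)$. These maps, and the addition of a scalar, act coordinatewise on vectors. The maximum norm is $|\cdot|$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in the parameter $\theta$ introduced below.

## II. Index policies for restless bandits

An arm has a finite state space, an active action $1$, a passive action $0$, a transition kernel $p$, and known rewards in $[0,1]$. There are $N$ identical arms, with $N$ even, and exactly $N/2$ are active at each time. Given the states and actions, the arms move independently. All our arms satisfy:

**(C0)** Every transition probability is at least a fixed $p_{\min}>0$.

An index policy $\pi$ is a total order on the states. It activates arms in this order until the budget is spent. This covers every real-valued index with a fixed rule for ties between states. Under (C0), its long run reward per arm $R_N(\pi)$ does not depend on the initial state and is continuous in $p$. Put

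$$R(\pi)=\liminf_{N\to\infty}R_N(\pi).$$

We call $\pi$ *$\varepsilon$-bad* if $R(\pi)<\max_{\pi'}R(\pi')-\varepsilon$, the maximum being over index policies.

Let $Q_\lambda$ denote the optimal average reward Q-values of one arm that is paid a subsidy $\lambda$ when passive. The arm is *indexable* if the set of states where passivity is optimal grows with $\lambda$. As in [9], we find the Whittle index of a state $s$ by solving $Q_\lambda(s,1)=Q_\lambda(s,0)$ for $\lambda$.

A *learner* repeatedly picks a state and an action and observes a transition. After $n$ observations it outputs an index policy. It may be adaptive and randomized, and it need not be computable. This includes learning on-line from a population of arms.

## III. An arm that iterates a map

Call a map *elementary* if it is a finite composition of $\sigma$ and affine maps with rational coefficients. On bounded sets, positive parts, minima, maxima and medians are elementary.

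Fix an elementary map $F:[0,1]^q\to[0,1]^q$ with an integer Lipschitz constant $\Lambda\ge2$. Put $K=\Lambda^3$ and fix an integer $\Gamma\ge3$. For each $\theta\in[0,1]^q$ we build an arm whose best index policy is determined by the eventual behaviour of $F^j(\theta)$. We pass from a map to a network, then to a scalar recurrence, and finally to the arm.

*The map.* The map $\Phi$ acts on a timer $z\in[0,1]$, a reset signal $r\in[0,1]$ and three registers $w^1,w^2,w^3\in[0,1]^q$ by

$$z\leftarrow\sigma(Kz-K^2r),\qquad r\leftarrow\sigma(2z-1),\tag{1}$$

$$w^i\leftarrow(F(w^i)-\rho_i)^++(\theta-1+\rho_i)^+,\qquad \rho_i=\sigma(7r-2i+1).\tag{2}$$

The updates are simultaneous. Register $i$ applies $F$ when $\rho_i=0$ and is set to $\theta$ when $\rho_i=1$. Let $f$ be the median of the first coordinates of the registers.

The timer will amplify noise of size $N^{-1/2}$ and cause a reset after order $\log N$ steps. Hence the registers will typically hold $F^j(\theta)$ with $j$ of order $\log N$.

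*The network.* It has $k$ gates, updated cyclically by $g_i\leftarrow\sigma(b+\sum_lA_{il}g_l)$, where $0<b\le1/2$. In order, these are:

1. a *guard*;
2. *power* gates $v_1,v_2,v_3$, which read $v_3,v_1,v_2$ respectively with weight $2$;
3. input gates, which copy the output gates;
4. gates that evaluate $\Phi$ and $f$, one for each occurrence of $\sigma$ and one for each coordinate of the result;
5. a *meter*, which reads $f$ with weight $B$;
6. output gates, which copy the coordinates of $\Phi$.

In items 3–6, constants are supplied as multiples of $v_3$. An extra weight $-b$ on $v_3$ cancels the bias when $v_3=1$.

Let the integer $C_0$ bound the sum, over the gates in items 2, 3, 4 and 6, of one plus their total absolute incoming weight so far. It can be chosen independently of $b$ and $\theta$. Put $C=C_0+3$ and $B=\Gamma^2C+3$. Let the integer $\bar A$ bound the absolute values of all these weights, including $B$, for all $b$ and $\theta$.

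Finally, the guard reads every other gate with weight $-k\bar A$, and every other gate reads the guard with weight $\bar A$. No gate reads itself, and no two gates read each other with positive weights.

*The recurrence.* Give each gate $m=50k\bar A$ consecutive *slots* among $1,\dots,km$, and let $i(p)$ be the gate of slot $p$. Thus $|A_{il}|/m\le\omega:=1/50$. Let $\tau_p=10^p$ and $T=\{\tau_1,\dots,\tau_{km}\}$. For an integer $P\ge10^{km+1}$, to be fixed in Section V, put

$$L=4P,\qquad b=\Gamma Cm/P.$$

For $1\le j\le L$ define, with congruences modulo $P$,

$$a_j=\begin{cases}A_{i(p')i(p)}/m,& j<P\text{ and } j\equiv\tau_{p'}-\tau_p,\\ 0,& j\ge P\text{ and } j\equiv\tau_{p'}-\tau_p\text{ for some }p,p'\text{ (possibly equal)},\\ -1/8,&\text{otherwise.}\end{cases}$$

The nonzero differences $\tau_{p'}-\tau_p$ are distinct modulo $P$, so this is well defined. Almost all coefficients equal $-1/8$, so $D:=-\sum_ja_j>0$. The recurrence driven by a sequence $(x_t)$ is

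$$y_t=\sigma(u_t),\qquad u_t=b+\sum_{j=1}^La_jy_{t-j}+x_t.\tag{3}$$

Its *window* at time $t$ is $(y_{t-L},\dots,y_{t-1})$.

Suppose the window vanishes outside the residues $o+T$, and let $g_l$ be the average of the latest values in the slots of gate $l$. At a time $t\equiv o+\tau_p$ we then have

$$u_t=b+\sum_lA_{i(p)l}\,g_l+x_t.\tag{4}$$

So the recurrence executes the network. On residues $o-T$ it executes the network with transposed weights, in reverse order. The guard is there to extinguish this mirror image.

*The arm.* Put $\eta=L^{-6}$, $\mu=L^{-8}$ and $\gamma=1-\mu-(L+1)\eta$. The states are a *probe* $*$ and the pairs $(j,+)$, $(j,-)$ for $0\le j\le L$. We call $*$ or $j$ the *position*. At each step the arm moves

- to $*$ with probability $\mu$;
- to each of the positions $0,\dots,L$ with probability $\eta$;
- to the successor of its position with the remaining probability $\gamma$.

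The successor of $*$ is $1$ if the arm is active and $0$ if it is passive. The successor of $j$ is $j+1$ for $1\le j<L$, and is $0$ for $j\in\{0,L\}$.

On moving to position $j$, the arm draws a fresh sign, which is $+$ with probability $h_j$. Here $h_j=h_0-a_j\gamma^{-j}$ for $j\ge1$, and

$$(1-\mu)h_0=\tfrac12-\mu b+\eta\sum_{j=1}^La_j\gamma^{-j}\sum_{i=0}^{j-1}\gamma^i.\tag{5}$$

All $h_j$ lie in $[1/4,3/4]$. Thus (C0) holds with $p_{\min}=\mu$. The kernel is an affine function of $\theta$ with rational coefficients.

An active arm earns $1$ in a plus state, $1/2$ in the probe and $0$ in a minus state. A passive arm earns nothing. The *loss* $J_N(\pi)=1/2-R_N(\pi)$ is therefore the stationary mean of

$$(\text{fraction of arms active in minus states})+\tfrac12(\text{fraction active in the probe}).\tag{6}$$

We set $\varepsilon=\mu Cm/P$, so that $\mu b=\Gamma\varepsilon$.

## IV. Examples

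We use two choices of $F$. The first gives the statistical results and the second gives the computational one.

### A. Example with shift dynamics

Let $q=1$ and

$$F(w)=\sigma(3w)-\sigma(3w-1)+\sigma(3w-2).$$

On the middle-thirds Cantor set $\Theta$, this map shifts the ternary digits. For $i\in\{0,1\}$, let $E_i$ be the set of points of $\Theta$ whose orbit ends at the fixed point $i$. Both sets consist of rational numbers and are dense in $\Theta$.

### B. Example with counters

There is a two-counter machine for which it is undecidable, given $n$, whether it halts from the counter values $(n,0)$ [18]. Let its halting instruction loop to itself. Encode a configuration by the indicators $I_s$ of the instructions, with the halting indicator first, and by the numbers $c_i=2^{-(\text{counter }i)}$.

On encoded configurations, $\sigma(2c_i-1)$ indicates that counter $i$ is zero. Each branch $\beta$ of each instruction $s$ therefore has an elementary indicator $I_\beta$. It equals $I_s$, or the minimum of $I_s$ and a zero test or its complement. Define $F$ by

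$$I_s\leftarrow\sigma\Big(\sum_{\beta\text{ leading to }s}I_\beta\Big),\qquad c_i\leftarrow\sigma\Big(\sum_\beta\kappa_{\beta i}\min(I_\beta,c_i)\Big).$$

Here $\kappa_{\beta i}$ is $1/2$, $1$ or $2$ according as $\beta$ increments, keeps or decrements counter $i$. If $\theta$ encodes an initial configuration, the first coordinate of $F^j(\theta)$ is eventually $1$ when the machine halts. Otherwise it is always $0$.

## V. Learnability analysis

Lemmas 4 and 6 below provide constants $C_1,C_2\ge1$ that depend on neither $P$ nor $\theta$. We fix $\delta>0$, and then $P$, so that:

- **(C1)** $C_1\delta\le1/(100K^2)$.
- **(C2)** $b\le1/2$ and $C_2^3\log P/P\le\delta^2/100$.

Lemma 1 identifies the Whittle policy, and Lemma 2 shows that it realizes (3) with random driving terms. Lemma 3 evaluates all other index policies. Lemmas 4–6 are deterministic. They show that the network is robust once it runs, and that it can be started from any window by very small inputs. Lemma 7 combines these facts to evaluate the Whittle policy.

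Let $\mathcal W$ be the set of orders that put all plus states first, then the probe, then all minus states. They all have the same loss, which we denote by $J_N^W$.

**Lemma 1** The arm is indexable, and its Whittle index policies are the orders in $\mathcal W$.

**Proof** In a signed state the action does not affect the transition. Its index is therefore its active reward, $1$ or $0$.

Let $V$ be the relative value function with subsidy $\lambda$, and put $U(j)=h_jV(j,+)+(1-h_j)V(j,-)$. Since $\max(1,\lambda)-\max(0,\lambda)=\sigma(1-\lambda)$, the optimality equation gives

$$U(j)-U(0)=(h_j-h_0)\sigma(1-\lambda)+\gamma\,(U(j')-U(0)),$$

where $j'$ is the successor of $j$. Iterating,

$$Q_\lambda(*,1)-Q_\lambda(*,0)=\tfrac12-\lambda+\gamma(U(1)-U(0))=\tfrac12-\lambda+D\sigma(1-\lambda).$$

This decreases strictly in $\lambda$ and vanishes at $(D+1/2)/(D+1)\in(0,1)$. $\square$

Consider the stationary $N$-arm process under an index policy, with history $\mathcal F_t$. Let $M_t(j)$ be the fraction of arms at position $j$, let $H_t$ be the fraction in plus states, and let $\mu\tilde y_t$ be the fraction active in the probe. Define

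$$u_t=\frac{1/2-H_t}{\mu},\qquad \chi_t=\frac{\sum_{j=0}^Lh_jM_t(j)-H_t}{\mu},\qquad \zeta_t=M_t-E[M_t\mid\mathcal F_{t-1}].$$

Thus $\chi_t$ is the noise in the signs and $\zeta_t$ is the noise in the positions.

**Lemma 2**

(a) Under every index policy, $u_t=b+\sum_ja_j\tilde y_{t-j}+o(1)$ in probability.

(b) Under an order in $\mathcal W$, the sequence $y_t=\sigma(u_t)$ satisfies (3) with driving terms $\xi_t$ such that

$$|\xi_t-\chi_t|\le\frac{L^2}{\mu}\max_{t-L\le s\le t}|\zeta_s|,\tag{7}$$

$$\Pr(|\xi_t|>x)=O\big(e^{-N\mu^2x^2/2}\big)\qquad(0<x\le1).\tag{8}$$

(c) Let $x_t$, $t_0<t\le t_1$, be predictable, with $\sum_tx_t^2\le\mathcal E\le1$. Define a *tilted* law by lowering every $h_j$ at time $t$ by $\mu x_t/(1-\mu)$. Under this law, $\zeta_t$ and $\chi_t-x_t$ have conditional mean square $O(1/N)$. Given $\mathcal F_{t_0}$, an event of tilted probability at least $1/2$ has true probability at least $\frac14e^{-12N\mu^2\mathcal E}$.

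**Proof** We have $M_t(*)=\mu+\zeta_t(*)$ and, for $1\le j\le L$,

$$M_t(j)=\gamma^j\mu\tilde y_{t-j}+\sum_{i=0}^{j-1}\gamma^i\big(\eta+\zeta_{t-i}(j-i)\big).$$

Substituting this and using (5),

$$u_t=b+\sum_ja_j\tilde y_{t-j}+\chi_t+\frac1\mu\Big(h_0\zeta_t(*)+\sum_ja_j\sum_{i<j}\gamma^{i-j}\zeta_{t-i}(j-i)\Big).$$

Each coordinate of $\zeta_t$ is an average of $N$ conditionally independent centred indicators. Given the positions, so is $\mu\chi_t$, up to sign. This proves (a).

Under an order in $\mathcal W$ we have $\mu\tilde y_t=\min(\mu u_t^+,M_t(*))$. Hence $|\tilde y_t-y_t|\le|\zeta_t(*)|/\mu$, and (7) follows from $|a_j|\le1/8$ and $\gamma^{-L}\le2$.

Hoeffding's inequality bounds $\Pr(|\chi_t|>x/2)$ by $2e^{-N\mu^2x^2/2}$. The indicators in $\zeta_t$ have variance at most $1-\gamma\le1/(6L^4)$. Bernstein's inequality therefore gives the same bound for $\Pr(|\zeta_s(j)|>\mu x/(2L^2))$. A union bound proves (8).

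The tilt leaves the position kernel unchanged and shifts the conditional mean of $\chi_t$ by $x_t(1-M_t(*))/(1-\mu)$. This gives the moment bounds in (c).

Shifting a Bernoulli parameter in $[1/4,3/4]$ by $\Delta$ costs relative entropy at most $16\Delta^2/3$. By the chain rule, the tilted law has relative entropy at most $6N\mu^2\mathcal E$ with respect to the true law. For an event $G$ of tilted probability at least $1/2$, this entropy is at least $\frac12\log(1/\Pr(G))-\log2$. $\square$

**Lemma 3** Every order $\pi\notin\mathcal W$ has $J_N(\pi)\ge\Gamma\varepsilon-o(1)$. An order $\pi_0$ with the plus states first and the probe last has $J_N(\pi_0)=\Gamma\varepsilon+o(1)$.

**Proof** With probability $1-o(1)$, each signed state holds a fraction at least $\eta/5$ of the arms, and the probe holds $\mu+o(1)$. By Lemma 2(a), also $|H_t-1/2|\le\mu L$. Note that $\eta/5\ge10\mu L$. There are three cases.

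- *Case 1: some minus state precedes some plus state.* Either that minus state is fully active or that plus state is fully passive. In both events, the active fraction in minus states is at least $\eta/5-\mu L-2\mu\ge\mu b$.
- *Case 2: all plus states precede all minus states, and the probe precedes a plus state.* The probe is fully active, so the loss is at least $\mu/2-o(1)\ge\mu b-o(1)$.
- *Case 3: all plus states precede all minus states, and the probe follows a minus state.* The probe is fully passive. Lemma 2(a) gives $H_t=1/2-\mu b+o(1)$, so the loss is $\mu b+o(1)$.

Since $\mu b=\Gamma\varepsilon$, both claims follow. $\square$

We now study (3). Say that it is *running* with offset $o$ if its window vanishes outside $o+T$, the latest value in each power slot is $1$, and the latest value in each guard slot is $0$.

A *sweep* is a block of times $o+nP+1,\dots,o+(n+1)P$. Let $s_n=(z_n,r_n,w^1_n,w^2_n,w^3_n)$ be the slot averages of the output gates after sweep $n$. Call $n$ an *onset* if $z_{n-1}\le1/2<z_n$.

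**Lemma 4** Suppose that (3) is running and that $|x_t|\le1/2$ from then on.

(a) It keeps running. We have $u_t\le-1$ outside $o+T$ and at guard slots, and $u_t\ge3/2$ at power slots. Moreover,

$$s_n=\Phi(s_{n-1})+e_n,\qquad |e_n|\le C_1\max_{t\in\text{sweep }n}|x_t|.$$

At the meter slots of sweep $n$, the quantity $|u_t-Bf(s_{n-1})|$ obeys the same bound.

(b) Suppose further that $|x_t|\le\delta$, and let $n$ be an onset. Then $z_{n+3}\le|e_{n+3}|$. Let $j\ge n+4$, with no onset strictly between $n$ and $j$, and put $\bar e=\max_{n\le i\le j}|e_i|$. Then $z_j\le\bar eK^{j-n}$. At least two registers of $s_j$ each lie within $\bar e\Lambda^{j-n}$ of $F^{j-n-3}(\theta)$ or $F^{j-n-4}(\theta)$.

The proof uses the following facts, which we also need later. Call two distinct residues *adjacent* if their difference is some $\tau_{p'}-\tau_p$.

- **(G1)** Two distinct non-adjacent residues have at most four common neighbours.
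- **(G2)** Every set of pairwise adjacent residues lies in some $o+T$ or $o-T$.
- **(G3)** A residue outside $o\pm T$ has at most two neighbours in that set.

To verify them, note that an integer relation $\sum_pc_p\tau_p\equiv0$ with $\sum_p|c_p|\le8$ forces all $c_p=0$. So the $\tau_p$ may be treated as independent symbols.

In (G1), a common neighbour writes the difference as $(\tau_a-\tau_b)+(\tau_c-\tau_d)$ without cancellation. This leaves at most four choices of $(a,b)$.

In (G2), translate one element to $0$. The others have the form $\tau_a-\tau_b$, and any two share $a$ or share $b$. Hence all share $a$ or all share $b$.

In (G3), take the set to be $T$. An outside neighbour of $\tau_p$ equals $\tau_p+\tau_a-\tau_b$ without cancellation, which leaves at most two choices of $p$.

**Proof of Lemma 4** (a) Positive coefficients occur only at lags below $P$ between adjacent residues. By (G3), a time outside $o+T$ receives positive input from at most two slots. It receives $-1/8$ from each of at least $3m-2$ power slots. Hence $u_t\le1+2\omega-(3m-2)/8\le-1$.

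The bounds for guard and power slots follow from (4). The remaining gates evaluate $\Phi$ and $f$ with an additive error $x_t$ at each slot. Their number and their weights are bounded independently of $P$ and $\theta$, which gives $C_1$.

(b) By (C1), all errors are at most $\delta'=1/(100K^2)$. At an onset, (1) gives in turn

$$r_n\le\delta',\qquad z_{n+1}\ge1-\delta',\qquad r_{n+2}\ge1-3\delta'\ge6/7,\qquad z_{n+3}\le|e_{n+3}|.$$

By (2), all registers of $s_{n+3}$ are within $\bar e$ of $\theta$. Whatever the value of $r_{n+3}$, at most one $\rho_i$ lies strictly between $0$ and $1$. So two registers either reset again or apply $F$.

For $n+4\le i\le j$ we have $z_{i-1}\le1/2$, hence $r_i\le\delta'$, and every register applies $F$. Summing the errors geometrically gives the bound on the registers. The bound on $z_j$ follows from $z_{i+1}\le Kz_i+\bar e$. $\square$

In particular, once a value $z\le1/2$ has occurred, every later $j$ with $z_j>1/2$ is at most two sweeps after an onset.

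**Lemma 5** Let $Y$ be one of the sets $o\pm T$, and suppose that $y$ vanishes outside $Y$ during $[t-3P,t)$. Suppose that (3) holds during $[t-2P,t)$ with $b+x_s\le e$, where $e\ge0$. If the residue of $t$ is outside $Y$, then $\sum_ja_jy_{t-j}\le e$.

**Proof** By (G3), at most two residues of $Y$ are adjacent to $t$. Let $W$ be the sum of $y_s$ over $s\in[t-3P,t)$ in the other residues of $Y$. These terms contribute $-W/8$.

No two gates read each other with positive weights. So one of the two adjacent residues receives no positive input from the other, and its values during $[t-2P,t)$ are at most $\omega W+e$. The latest value of the other residue is then at most $2(\omega W+e)$. Therefore

$$\sum_ja_jy_{t-j}\le3\omega(\omega W+e)-W/8\le e.\qquad\square$$

**Lemma 6** From every window in $[0,1]^L$, one can apply inputs $|x_t|\le C_2/P$ for at most $C_2P\log P$ steps so that, at the end, (3) has been running for five sweeps and $z\le1/4$.

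**Proof** All implicit constants here are independent of $P$ and $\theta$. Recall that $b=O(1/P)$.

1\. *Alignment.* Start at time $0$ with $x_t=-b$. Put $S_t=\sum_{s=t-P}^{t-1}y_s$, so that $S_t\le P$ and $y_t\le\omega S_t$. Call $t_0\ge3P$ a *peak* if $S:=S_{t_0}>0$ and $S_t\le2S$ whenever $|t-t_0|\le3P$.

Let $t_0$ be a peak, and let $y_t>0$ for some $t\in[t_0,t_0+3P)$. The positive input at $t$ is at most $2\omega S$. So the terms of $S$ in residues neither equal nor adjacent to $t$ total at most $16\omega S$. Also, each single term of $S$ is at most $2\omega S$.

If two such times $t$ had distinct non-adjacent residues, (G1) would give

$$S\le32\omega S+8\omega S<S.$$

By (G2), $y$ therefore vanishes outside some $o\pm T$ during $[t_0,t_0+3P)$. By Lemma 5 with $e=0$, it continues to do so.

Suppose the set is $o-T$. From time $t_0+L$, the transposed network is executed without bias. At its next update the guard takes the value $\sigma(\bar AX)$, where $X\le k$ is the sum of the other gates. Each other gate in turn receives at most $\bar AX-k\bar A\sigma(\bar AX)\le0$, and becomes zero. Then the guard becomes zero, and soon the whole window vanishes.

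Suppose instead that there is no peak in $[3P,IP]$. From any time in this interval with $S_t>0$, we can double $S_t$ by moving at most $3P$ steps. Since $S_t\le P$, a choice $I=O(\log P)$ ensures that the window at the middle of the interval has sum at most $1/P$. From there, the inputs $x_t=-b-1/P$ clear the window in $L$ steps.

In all cases, after $O(P\log P)$ steps the window vanishes outside some $o+T$.

2\. *Starting the power gates.* Use $x_t=-b+1/P$ at power slots, $x_t=-b$ at the other slots, and $x_t=-b-1/P$ outside $o+T$. Lemma 5 with $e=1/P$ keeps $y$ zero outside $o+T$.

By (4), each power gate receives at least $1/P$ plus twice the value of its predecessor. All three reach $1$ in $O(\log P)$ sweeps, and the guard then becomes $0$. The recurrence is now running. Let it run for five sweeps with $x_t=0$.

3\. *Lowering the timer.* Compare two continuations. One has no input. The other adds $1/P$ at the output slots of $z$ in a single sweep $n$.

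Suppose both have $z_j>1/2$ for $n-1\le j\le n+s$. By (1), $z_{j+2}>1/2$ forces $z_j<1$. So both satisfy

$$z_{j+1}=Kz_j-K^2(2z_{j-1}-1),\qquad n\le j\le n+s-3.$$

Their difference starts from the pair $(0,1/P)$. Both characteristic roots have modulus $\sqrt2K>1$, so $s=O(\log P)$.

Hence one continuation reaches $z_j\le1/2$ within $O(\log P)$ sweeps. Continue it without input. Then $r_{j+1}=0$. Either $z_{j+1}\le1/4$, or one of $j+1,j+2$ is an onset and, by (1), $z$ vanishes three sweeps later. $\square$

**Lemma 7** There are $c>0$ and $N_0$ such that the following holds for all $\theta$ and all $N\ge N_0$. Suppose the first coordinate of $F^j(\theta)$ equals $i\in\{0,1\}$ for every $j\ge c\log N$. Then

$$J_N^W\le\varepsilon\quad\text{if }i=0,\qquad\qquad J_N^W\ge\Gamma^2\varepsilon\quad\text{if }i=1.$$

**Proof** We work with the stationary process. By (6),

$$J_N^W=\mu\,E[\psi(u_t)]+o(1),\qquad \psi(u)=\tfrac12\sigma(u)+(u-1)^+.\tag{9}$$

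Here $u-1\le\psi(u)\le u^+$ and $|u_t|\le1/\mu$. Events of probability $o(1)$ can therefore be discarded.

1\. *The network is running.* Let $t_N=\exp(N\mu^2\delta^2/4)$. By (8), with probability $1-o(1)$ we have $|\xi_t|\le\delta$ for all $|t|\le t_N$.

Divide $[-t_N,0]$ into blocks of a sufficiently large constant length. In each block consider the tilt that waits $L+1$ steps and then applies the inputs of Lemma 6 for the current window. By (C2), $\sum_tx_t^2\le\delta^2/100$.

Under this tilt, $\xi_t-x_t\to0$ in probability after the wait, by Lemma 2. Solutions of (3) over a bounded horizon are uniformly Lipschitz in the driving terms, and the inequalities in Lemma 4(a) have fixed margins. So, with tilted probability tending to one, the recurrence reaches a running state with $z\le1/2$.

By Lemma 2(c), the true conditional probability of this is at least $\frac14\exp(-0.12N\mu^2\delta^2)$. The number of blocks is of order $t_N$, so with probability $1-o(1)$ some block succeeds. Lemma 4 then applies until time $t_N$.

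The offset is determined by $\mathcal F_0$. Number the sweeps that begin after time $0$ as $1,2,\dots$, and put $\ell=\lceil\log_KN\rceil$. By (8), with probability $1-o(1)$, all errors in the first $2\ell$ sweeps are at most $N^{-0.4}$.

2\. *Resets are frequent enough.* We claim that each $n\in[\ell,2\ell)$ has an onset in $(n-\ell,n]$ with probability $1-o(1)$, uniformly in $n$.

Let $Z=(\log\ell)^{1/4}$. After sweep $n-\ell$, take $\lceil\sqrt\ell\rceil$ consecutive blocks of six sweeps. Call a block *successful* if both of the following hold:

- $\chi_t\ge Z/\sqrt N$ at the $m$ output slots of $z$ in its last sweep;
- every other $|\chi_t|$, and every $|\zeta_t|$, in the block is at most $\sqrt{Z/N}$.

Apply Lemma 2(c) with $x_t=2Z/\sqrt N$ at those $m$ slots. Each block succeeds with conditional probability at least $e^{-O(Z^2)}=\ell^{-o(1)}$. So some block succeeds with probability $1-o(1)$.

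Let $n_1$ be the last sweep of the first successful block. The output gates copy nonnegative values, so (7) gives $z_{n_1}\ge Z/(2\sqrt N)$. The slots with the large noise do not affect $r_{n_1}$. By (7) and Lemma 2(c), the error in $r_{n_1}$ and all later errors are bounded by variables of conditional mean $O(\sqrt{Z/N})$, given the history through sweep $n_1$.

Suppose that $z_j\le1/2$ for $n_1-1\le j\le n_1+s$, where $s=\lceil\ell/2\rceil$. For $n_1\le j<n_1+s$, the signal $r_j$ then consists of error only, and (1) gives

$$z_{j+1}\ge Kz_j-K^2r_j-|e_{j+1}|.$$

Hence $z_{n_1+s}\ge K^s\big(Z/(2\sqrt N)-\Sigma\big)$, where $\Sigma$ is a geometrically weighted sum of the error bounds and has conditional mean $O(\sqrt{Z/N})$.

By Markov's inequality, $\Sigma\le Z/(4\sqrt N)$ with probability $1-o(1)$. Since $K^s\ge\sqrt N$, this would give $z_{n_1+s}\ge Z/4>1$, a contradiction. So some $z_j$ in this range exceeds $1/2$. The remark after Lemma 4 proves the claim.

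3\. *Reading the meter.* By Lemma 4(b) with $\bar e\le N^{-0.4}$, onsets in $(0,2\ell)$ are at least $\ell/3$ apart. There are thus at most seven of them.

Call $n\in[\ell,2\ell)$ *typical* if the number of sweeps since its latest onset lies between $c\log N+4$ and $\ell$. For small $c$ and large $N$, step 2 shows that the expected fraction of atypical $n$ is at most $1/B$.

For typical $n$, Lemma 4(b) shows that two registers have first coordinate within $N^{-0.4}\Lambda^\ell\le\Lambda N^{-1/15}$ of $i$. Hence $f(s_n)=i+o(1)$, and the meter input in the next sweep is $Bi+o(1)$. In any running sweep the meter input is at most $B+1$.

Times outside $o+T$ and guard slots have $\psi(u_t)=0$. The other gates, apart from the meter, contribute at most $mC_0$ per sweep. Averaging (9) over $\ell P\le t<2\ell P$ gives

$$J_N^W\le\frac{\mu m}{P}(C_0+2)+o(1)\quad(i=0),\qquad J_N^W\ge\frac{\mu m}{P}(B-2)+o(1)\quad(i=1).$$

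Since $C=C_0+3$, $B=\Gamma^2C+3$ and $\varepsilon=\mu Cm/P$, the lemma follows. $\square$

We can now prove the main theorem.

**Theorem 1** There are constants $d$ and $\varepsilon,p_{\min},c'>0$ such that the following hold for the class of indexable arms that have at most $d$ states and satisfy (C0).

1. *No consistency.* For every learner there is an arm on which, for infinitely many $n$, the output after $n$ observations is $\varepsilon$-bad with probability at least $1/2$.
2. *No reliable stopping.* For every learner that chooses its own sample size and stops almost surely, there is a rational arm on which its output is $\varepsilon$-bad with probability at least $1/2$.
3. *Growth with the number of arms.* For all large $N$, the following requires at least $N^{c'}$ observations: to output on every arm, with probability at least $2/3$, an order $\pi$ with $R_N(\pi)\ge\max_{\pi'}R_N(\pi')-\varepsilon$.
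4. *No algorithm.* No algorithm, given a rational arm of the class exactly, always returns an order that is not $\varepsilon$-bad.
5. *No limit.* For some arm, the reward per arm of the Whittle policy does not converge as $N\to\infty$.

**Proof** We use Example B for part 4 and Example A otherwise, and take the worse of the two sets of constants. Lemmas 3 and 7 give the following losses for large $N$.

| Eventual first coordinate | Orders in $\mathcal W$ | $\pi_0$ | All orders outside $\mathcal W$ |
|---|---|---|---|
| $0$ | $\le\varepsilon$ | $\Gamma\varepsilon+o(1)$ | $\ge\Gamma\varepsilon-o(1)$ |
| $1$ | $\ge\Gamma^2\varepsilon$ | $\Gamma\varepsilon+o(1)$ | $\ge\Gamma\varepsilon-o(1)$ |

Since $\Gamma\ge3$, every order outside $\mathcal W$ is $\varepsilon$-bad in the first row. Every order in $\mathcal W$ is $\varepsilon$-bad in the second.

1\. Each $J_N^W$ is continuous in $\theta$. Hence

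$$G=\{\theta\in\Theta:\ \limsup_NJ_N^W\ge\Gamma^2\varepsilon\}$$

is a $G_\delta$ set. It contains $E_1$, so it is dense. By Lemma 3, every order in $\mathcal W$ is $\varepsilon$-bad for $\theta\in G$.

Let $\varphi_n(\theta)$ be the probability that the $n$th output lies in $\mathcal W$. It is a polynomial in $\theta$. If some $\theta\in E_0$ has $\varphi_n(\theta)\le1/2$ infinitely often, we are done. Otherwise the $G_\delta$ set

$$\{\theta\in\Theta:\ \varphi_n(\theta)>1/2\text{ infinitely often}\}$$

contains $E_0$ and is dense. By Baire's theorem it meets $G$, and any common point is the required arm.

2\. If the learner errs with probability less than $1/2$ at $\theta=0$, then for some $n$ it stops within $n$ observations and outputs an order in $\mathcal W$ with probability greater than $1/2$. This probability is continuous in $\theta$. It therefore exceeds $1/2$ at a nearby point of $E_1$, where such an output is $\varepsilon$-bad.

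3\. Compare $\theta=0$ with $\theta=3^{-j}$, where $j=\lfloor c\log N\rfloor$. Since $F^j(3^{-j})=1$, the two rows of the table apply to these arms at this $N$. The learner must therefore distinguish them with probability at least $2/3$.

The kernel is affine in $\theta$ and bounded below, so each observation contributes relative entropy $O(9^{-j})$. By the chain rule and Pinsker's inequality, $\Omega(9^j)$ observations are needed.

4\. Apply such an algorithm to the arm of Example B for the counter values $(n,0)$. Its output lies in $\mathcal W$ exactly when the machine does not halt. This would decide an undecidable problem.

5\. The set $\{\theta\in\Theta:\liminf_NJ_N^W\le\varepsilon\}$ is a $G_\delta$ set containing $E_0$. It therefore meets $G$. $\square$

Parts 2 and 4 do not depend on the use of $\liminf$ in the definition of $R$. On the arms involved, the wrong order loses more than $\varepsilon$ to one fixed order for every large $N$. Part 1 also holds with $\limsup$, by exchanging the roles of $E_0$ and $E_1$.

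For comparison, we record two upper bounds. Both use standard arguments. The second applies the virtual advice policy of [6] to an estimated model.

**Proposition 1** Fix $d$ and $p_{\min}$, and assume (C0).

(a) For fixed $\varepsilon$, the task in part 3 of Theorem 1 can be done with $N^{O(d)}$ observations.

(b) From $n$ observations of each state-action pair, one can compute in polynomial time an unrestricted policy whose expected long run reward per arm is within $O(n^{-1/2}+N^{-1/2})$ of the optimum, for every $N$.

**Proof** (a) Estimate every transition probability to within a factor $e^{\pm x}$, using $O(x^{-2})$ observations. Under any order, the chain of state counts has at most $(N+1)^d$ states, and its transition probabilities are then known to within $e^{\pm Nx}$. By the Markov chain tree formula, its stationary probabilities are known to within $e^{\pm2N(N+1)^dx}$. Take $x$ to be a small multiple of $\varepsilon(N+1)^{-d-1}$, and return the best order for the estimate.

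(b) Take an estimate $\hat p$ satisfying (C0) whose largest error $x$ has mean $O(n^{-1/2})$. For $\hat p$, solve the linear program that maximizes the stationary reward of one arm active half of the time.

By (C0), every single-arm chain is a uniform contraction in total variation. So stationary laws under $p$ and $\hat p$ differ by $O(x)$. Mixing with the always active or always passive occupation measure restores the constraint at cost $O(x)$. The computed value is thus at least the true value of the program minus $O(x)$. The true value bounds the optimal reward per arm from above.

Give each arm a virtual copy that follows the computed policy. Real actions equal virtual ones, except on the fewest arms needed to meet the budget. If an arm and its copy agree in state and action, the copy takes the real transition. Otherwise it moves independently according to $\hat p$.

The virtual transitions are conditionally independent, with laws within $O(x)$ of $\hat p$. By contraction, the virtual state-action frequencies are in the long run within $O(x+N^{-1/2})$, in expectation, of the computed solution. The fraction of overridden actions obeys the same bound. An arm and its copy that disagree reach the same state at the next step with probability at least $p_{\min}$. The long run fraction that disagree is therefore also $O(x+N^{-1/2})$, which proves the claim. $\square$

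## VI. Conclusions

For restless bandits with many arms, requiring the learned policy to be an index policy turns an efficiently learnable problem into one with no consistent learner and no algorithm. Indexability and uniform mixing of the individual arms do not prevent this. General guarantees relative to the best index policy need further assumptions, for example on the dynamics of the population.

Three questions remain open. One is the smallest number of states for which Theorem 1 holds. Another is the correct exponent of $N$ between Theorem 1(3) and Proposition 1(a). The third is whether the selection problem stays uncomputable under the promise that some index policy is asymptotically optimal among all policies, which our construction does not provide.
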